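# Optimizing over the second Chvátal–Gomory closure for nonconvex quadratic programming problems with box constraints is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first Chvátal–Gomory closure of the McCormick relaxation of a nonconvex quadratic program with box constraints (BoxQP) has a compact extended formulation. We prove that, for every fixed $k\ge2$, optimizing over the $k$-th closure is strongly $\mathcal{NP}$-hard, both on complete graphs and on planar graphs of maximum degree three. Strong $\mathcal{NP}$-hardness also holds for the second closure of the edge relaxation of the stable set problem and for the first closure of the metric polytope. Stronger relaxations do not avoid the difficulty. Valid linear relaxations contained in the second closure need $2^{\Omega(\sqrt n)}$ inequalities in the worst case. Moreover, no valid polynomial-time bound always matches that closure, unless the closest vector distance can be efficiently approximated within a polynomial factor. On the positive side, every fixed closure can be approximated to any fixed accuracy by a compact linear program.

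**Keywords** Nonconvex quadratic programming · Boolean Quadric Polytope · Chvátal–Gomory closure · Extended formulation · Computational complexity

## 1 Introduction

De Vries and Perscheid [8] use a single linear program to compute strong bounds for the nonconvex quadratic program with box constraints,

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad \mathbf 0\le x\le\mathbf 1,\tag{BoxQP}$$

where $Q\in\mathbb Q^{n\times n}$ is symmetric. They linearize the products with the McCormick inequalities and pass to the Chvátal–Gomory closure. This closure is described by the $A$-odd cycle inequalities [2, 3]. Their formulation enforces all of these with $\mathcal O(|E|n)$ inequalities, where $E$ is the set of pairs $ij$ with $i\neq j$ and $Q_{ij}\ne0$. The bound is exact on many benchmark instances, but it leaves a gap of more than 20% on the largest dense ones. The natural next step is to take the closure again, and we ask whether this can still be done efficiently.

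For polyhedra that are given as part of the input, separation over the first closure is $\mathcal{NP}$-hard, see Caprara and Fischetti [4] for $0$–$\frac12$-cuts and Eisenbrand [12] for all cuts. Hardness persists inside the unit cube [6, 18]. These reductions encode a hard problem in the constraint matrix, whereas the McCormick system with all products depends only on $n$ and has a tractable first closure. For this system, Letchford and Sørensen [19] use $0$–$\frac12$-cuts to separate a class of inequalities beyond the first closure in polynomial time. Other uses of Chvátal–Gomory rounding in quadratic programming are studied in [9, 28]. To our knowledge, the complexity of the second closure has been open. The same applies to the edge relaxation of the stable set problem, whose first closure is also given by odd cycles [14].

We show that, unless $\mathcal P=\mathcal{NP}$, tractability ends after one round. For every fixed $k\ge2$, it is $\mathcal{NP}$-hard to approximate, within any constant factor, the amount by which the $k$-th closure improves the bound of [8]. Separation remains hard for up to $n^{\kappa/\log\log n}$ rounds, for some constant $\kappa>0$. For fixed $k$, hardness of optimization carries over to planar instances, to the maximum cut problem and to the stable set problem (Sect. 3). Section 4 treats relaxations that are stronger than the second closure or that only approximate it.

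The link between $0$–$\frac12$-cuts and binary codes comes from [4]. To show that a point survives several rounds, we use an idea of Singh and Talwar [27], who treat sparse cuts by local consistency and dense cuts by scaling, cf. Chvátal et al. [5]. Our construction connects the two. From a system of parity equations it produces a point that is cut off in the second round by every contradiction in the system. Yet this point agrees with the integer hull on every set of variables that is too small to contain a contradiction.

## 2 Previous work and notation

Let $N=\{1,\dots,n\}$. Throughout, $Q$ has zero diagonal. The optimal value $z_{\rm BoxQP}$ is then attained in $\{0,1\}^n$, and the variables for the squares in [2, 8] are not needed. We write $G_Q$ for the graph on $N$ whose edges are the pairs with $Q_{ij}\neq0$, and we identify vertices with variables.

The McCormick relaxation of a graph $G=(N,E)$ is

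$$P^0(G)=\{(x,X)\in[0,1]^N\times\mathbb R^E\mid \max\{0,x_i+x_j-1\}\le X_{ij}\le\min\{x_i,x_j\}\ \ \forall\, ij\in E\}.$$

Its integer points are called *binary*. Their convex hull is the Boolean Quadric Polytope $\mathrm{BQP}(G)$. Their average is the *center* $\omega$, which has $x_i=\frac12$ and $X_{ij}=\frac14$.

**Definition 2.1** An affine function or map is *integral* if all its coefficients and constant terms are integers. A *cut* for a rational polytope $P$ is an inequality $g\ge0$, where $g$ is integral and $g>-1$ on $P$. The *closure* $P'$ consists of the points of $P$ that satisfy all cuts. We put $P^0=P$ and $P^k=(P^{k-1})'$, and we call the cuts for $P^{k-1}$ the cuts of *round* $k$.

These are the usual Chvátal–Gomory closures. They are rational polytopes that contain all integer points of $P$, see [26]. For integral functions, $g\equiv h$ means that all coefficients and the constant term of $g-h$ are even.

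**Remark 2.2**

(a) An integral map that sends $P$ into $R$ sends $P^k$ into $R^k$. Indeed, composing it with a cut for $R$ gives a cut for $P$.

(b) If $g$ is integral and nonnegative on $P$ and $g\equiv1$, then $g\ge1$ on $P'$, because $(g-1)/2\ge0$ is a cut. This is a $0$–$\frac12$-cut if $g$ is a sum of slacks of distinct defining inequalities.

For $G\supseteq G_Q$, let $f=\sum_{ij\in E}Q_{ij}X_{ij}+c^Tx$ and let $z^k(G)$ be the minimum of $f$ over $P^k(G)$. The linear program of [8] computes $z^1(G_Q)$. By Remark 2.2(a),

$$z^2(G_Q)\le z^j(G)\le z^k(K_n)\le z_{\rm BoxQP}\qquad\text{for }2\le j\le k.\tag{1}$$

A *literal* is a function $x_i$ or $1-x_i$. For literals on adjacent vertices, $[\ell\ell']$ denotes their product with $x_ix_j$ replaced by $X_{ij}$. The McCormick inequalities state that $[\ell\ell']\ge0$. The $A$-odd cycle inequalities of length three are the *triangle inequalities*

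$$1-\ell_1-\ell_2-\ell_3+[\ell_1\ell_2]+[\ell_1\ell_3]+[\ell_2\ell_3]\ge0 .$$

They are valid for $P^1(G)$. Together with the McCormick inequalities they describe $P^1(K_n)$, see Boros et al. [3].

A *clause* $C=\{\ell_1,\ell_2,\ell_3\}$ consists of literals on the three vertices of a triangle. It is satisfied if exactly one of them equals 1. We define its error and its penalty by

$$e_C=\ell_1+\ell_2+\ell_3-1,\qquad \varphi_C=2\big([\ell_1\ell_2]+[\ell_1\ell_3]+[\ell_2\ell_3]\big)-e_C .$$

Thus $\varphi_C$ is the sum of three McCormick slacks and one triangle slack. Subtracting the triangle slack instead of adding it gives $e_C$. We have

$$\varphi_C\ge|e_C|\ \text{ on }P^1(G),\qquad \varphi_C\equiv e_C,\qquad \varphi_C(\omega)=1,\qquad \varphi_C=e_C^2\ \text{ at binary points}.\tag{2}$$

**Definition 2.3** Let $a,b,s$ be literals on distinct variables. The *gate* on $(a,b,s)$ consists of three new *auxiliary* variables $p,q,u$ and the clauses $\{p,u,1-a\}$, $\{q,u,1-b\}$ and $\{p,q,1-s\}$. Its penalty is the sum of the penalties of these clauses.

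A gate is a half adder. Its errors vanish if and only if $p+u=a$, $q+u=b$ and $p+q=s$, and then

$$a+b=s+2u.\tag{3}$$

For binary values the errors vanish exactly if $s=a\oplus b$ and

$$u=ab,\qquad p=a(1-b),\qquad q=(1-a)b.\tag{4}$$

By (2), the penalty of the gate is congruent to $a+b+s$.

## 3 Separation and optimization

**Theorem 3.1** *Fix $k\ge2$ and $\gamma>1$. There is an integer $B\geq 1$ for which it is $\mathcal{NP}$-hard to distinguish between*

(a) $z^2(G_Q)\ge z^1(G_Q)+B$, *and*

(b) $z^k(K_n)\le z^1(G_Q)+B/\gamma$.

*This holds even if $Q$ has $\mathcal O(n)$ non-zeros, all equal to $\pm2$, and the entries of $c$ are integers of absolute value $\mathcal O(n)$. In particular, computing $z^k(G_Q)$ and computing $z^k(K_n)$ are strongly $\mathcal{NP}$-hard.*

The proof rests on Lemmas 3.3–3.8. We begin with the problem from which we reduce.

**Definition 3.2** A *parity system* consists of $M$ equations $\sum_{h\in S_i}y_h=\beta_i$ over $\mathbb F_2$, where all sets $S_i$ have the same size $m\ge2$. A *contradiction* is a set of equations whose sum is $0=1$. The smallest size of a contradiction is denoted by $\delta$.

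All parity systems below contain a contradiction, so $\delta$ is finite.

**Lemma 3.3** *Given a nonempty affine subspace $\mathcal A\subseteq\mathbb F_2^{M_0}$ with $0\notin\mathcal A$, one can construct in polynomial time a parity system with $2M_0$ equations whose contradictions are the supports of the vectors $(\lambda,\lambda)$ with $\lambda\in\mathcal A$.*

*Proof* Let $V$ be the linear span of these vectors. Since $0\notin\mathcal A$, there is a vector $\beta$ that has inner product 1 with all of them. They are then exactly the $v\in V$ with $\beta^Tv=1$.

Take a matrix with $m\ge2$ columns whose left kernel is $V$, and append the entrywise complement of every column. Each row now has exactly $m$ ones. The left kernel is unchanged, because all vectors in $V$ have even weight. This matrix and the right-hand side $\beta$ form the required system. □

The next lemma uses product amplification in the manner of Arora et al. [1]. We start from a symmetric problem so that the small contradictions cover all equations evenly.

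**Lemma 3.4** *For every constant $K$ there is an integer $B\ge1$ for which it is $\mathcal{NP}$-hard to distinguish the following two kinds of parity systems.*

(Y) *Under some probability distribution on the contradictions, each equation is used with probability $1/B$.*

(N) $\delta\ge KM/B$.

*Proof* By Petrank [23], there is an $\varepsilon_0>0$ for which it is $\mathcal{NP}$-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\varepsilon_0$-fraction of the edges monochromatic.

Given a graph with edge set $F$, introduce six coordinates for each edge, one for each proper coloring of its two ends. For a vector $\lambda\in\mathbb F_2^{6|F|}$, the *marginal* of an edge at its end $v$ is the vector in $\mathbb F_2^3$ whose $i$-th entry is the sum of the two coordinates that give $v$ color $i$. Let $\mathcal A$ consist of all $\lambda$ such that the six coordinates of each edge sum to 1 and, at each vertex, all incident edges have the same marginal. This affine space is nonempty, since we may select the colorings $(1,2),(2,3),(3,1)$ on every edge.

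If the graph is 3-colorable, permute the colors of a proper coloring at random. This gives a random $\lambda\in\mathcal A$ in which each coordinate equals 1 with probability $1/6$.

For the other case, take any $\lambda\in\mathcal A$. Give a vertex color $i$ if its marginal is the $i$-th unit vector, and an arbitrary color if its marginal is not a unit vector. An edge with a single non-zero coordinate is properly colored, and every other edge has at least three. So $\lambda$ has weight at least $(1+2\varepsilon_0)|F|$.

For affine spaces $\mathcal A$ and $\mathcal B$, let $\mathcal A\otimes\mathcal B$ be the affine hull of the matrices $\lambda\mu^T$ with $\lambda\in\mathcal A$ and $\mu\in\mathcal B$. It can be computed from affine bases. Each of its elements is a sum $\sum_s\lambda^s(\mu^s)^T$ with an odd number of terms. Here $\sum_s\lambda^s\in\mathcal A$, and every row indexed by the support of this vector lies in $\mathcal B$. Hence the minimum weight of $\mathcal A\otimes\mathcal B$ is at least the product of the two minimum weights.

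Choose $j\geq 1$ with $(1+2\varepsilon_0)^j\ge K$, put $B=6^j$, and apply Lemma 3.3 to the $j$-fold product of $\mathcal A$. Then $M=2(6|F|)^j$. In the first case, the product of $j$ independent random vectors yields (Y). In the second case, $\delta\ge2(1+2\varepsilon_0)^j|F|^j\ge KM/B$. □

We now turn a parity system into a BoxQP. Every unknown $y_h$ that occurs in the system is replaced by a *triple* of *input bits* $y_{h,1},y_{h,2},y_{h,3}$. Put $t=3m$. For an equation $i$ with $S_i=\{h_1,\dots,h_m\}$, let $v_{i,1},\dots,v_{i,t}$ be the list

$$y_{h_1,1},\dots,y_{h_m,1},\quad y_{h_1,2},\dots,y_{h_m,2},\quad y_{h_1,3},\dots,y_{h_m,3}.$$

Introduce *ring bits* $r_{i,1},\dots,r_{i,t}$, with $r_{i,0}=r_{i,t}$, and consider the equations

$$r_{i,j-1}\oplus v_{i,j}\oplus r_{i,j}=\begin{cases}0&\text{if }1\le j<t,\\ \beta_i&\text{if }j=t.\end{cases}\tag{5}$$

Each of them is represented by a gate on $(r_{i,j-1},v_{i,j},s)$, where $s=r_{i,j}$ if the right-hand side is 0 and $s=1-r_{i,j}$ otherwise. These $t$ gates form *ring* $i$. Let $\Phi_i$ be the sum of their penalties, and let $\Phi=\sum_i\Phi_i$.

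The objective $f=\Phi-\Phi(0)$ defines $Q$ and $c$. No pair of variables occurs in two clauses. So $G_Q$ consists of the $9tM$ edges of the clause triangles, and each has coefficient $\pm2$. Since $n\ge4tM$, the data are as stated in Theorem 3.1. Moreover, $\Phi_i(\omega)=3t$.

**Lemma 3.5** *For every contradiction $T$ we have $\sum_{i\in T}\Phi_i\equiv1$. Hence $\sum_{i\in T}\Phi_i\ge1$ is a $0$–$\frac12$-cut of the McCormick and triangle inequalities, and it is valid for $P^2(G_Q)$.*

*Proof* Every ring bit occurs in two gates of its ring, so $\Phi_i\equiv\beta_i+\sum_{h\in S_i}(y_{h,1}+y_{h,2}+y_{h,3})$. Sum over $T$ and apply Remark 2.2(b). □

**Lemma 3.6** *One can compute in polynomial time a point $\bar\pi\in P^1(K_n)$ at which all clause penalties vanish and which has the following property. For every set $S$ of fewer than $t\delta$ variables, $\bar\pi$ agrees with a point of $\mathrm{BQP}(K_n)$ in all coordinates $x_v$ and $X_{vw}$ with $v,w\in S$.*

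*Proof* Let $J$ be a set of fewer than $t\delta$ gates. It contains fewer than $\delta$ complete rings, so the corresponding parity equations have a solution $y$. Set $y_{h,1}=y_h$ and $y_{h,2}=y_{h,3}=0$. Propagating along the rings then solves all equations (5) that belong to $J$. Let $\mu_J$ be the uniform distribution on all solutions of these equations, where the auxiliary variables of every gate are set according to (4).

*Claim.* For gates $\alpha,\alpha'\in J$, the joint distribution of their variables is the same under $\mu_J$ as under $\mu_{\{\alpha,\alpha'\}}$.

It suffices to consider the bits of the two gates. Both distributions are uniform on affine subspaces, and the first subspace is contained in the second. So we must show that a linear form in these bits that is constant under $\mu_J$ is also constant under $\mu_{\{\alpha,\alpha'\}}$.

Such a form is the sum of the left-hand sides of (5) over some set $D\subseteq J$. If we add $\alpha$ or $\alpha'$ to $D$, or remove them, the sum still involves only bits of $\alpha$ and $\alpha'$. It is enough to make the sum vanish by such changes.

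Deleting $\alpha$ and $\alpha'$ divides the remaining gates into complete rings and arcs. Two consecutive gates of such a piece share a ring bit that occurs in no other gate. This bit must cancel, so $D$ contains each piece entirely or not at all.

Suppose that $\alpha$ and $\alpha'$ divide one ring into two nonempty arcs, exactly one of which lies in $D$. The input bits of $\alpha$ and $\alpha'$ are distinct, so after the permitted changes the sum contains no input bit. All other rings contribute unions of triples. Hence the input bits of the gates of $D$ in this ring also form a union of triples. This means that their positions are invariant under the shift $j\mapsto j+m$ modulo $t$. But these positions form a nonempty proper cyclic interval, which is not invariant under any nontrivial shift. So this case cannot occur.

In every other case, the permitted changes turn $D$ into a union of complete rings. The sum then contains no ring bit, and its input bits form a union of triples. There are at most two of them, so the sum vanishes. This proves the claim.

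For each variable $v$, fix a gate $\alpha(v)$ that contains it. Define $\bar x_v$ as the expectation of $x_v$ under $\mu_{\{\alpha(v)\}}$, and $\bar X_{vw}$ as that of $x_vx_w$ under $\mu_{\{\alpha(v),\alpha(w)\}}$. By the claim, $\bar\pi=(\bar x,\bar X)$ agrees on $S$ with the moments of $\mu_{\alpha(S)}$. Since $t\delta\ge6$, it satisfies all McCormick and triangle inequalities.

Finally, for a clause $C$, let $J$ consist of its gate and the gates $\alpha(v)$ of its three variables. Then $\varphi_C(\bar\pi)$ is the expectation of $e_C^2$ under $\mu_J$, which is 0. □

The following lemma is a general form of the argument in [27].

**Lemma 3.7** *Let $P\subseteq\mathbb R^d$ be a rational polytope with $o+[-\rho,\rho]^d\subseteq P^k$, where $\rho>0$. Suppose that $\pi\in P$ satisfies all cuts of rounds $1,\dots,k$ that involve at most $L\geq 1$ coordinates. Then $(1-\eta)\pi+\eta o\in P^k$ for some $\eta\in[0,1]$ with $\eta\le k/(\rho L)$.*

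*Proof* Put $\theta=1/(\rho L)$, $\pi_0=\pi$ and $\pi_{j+1}=(\pi_j+\theta o)/(1+\theta)$. We show by induction that $\pi_j\in P^j$ for $j\le k$.

Let $j<k$ and $\pi_j\in P^j$. By convexity, $\pi_{j+1}\in P^j$. Let $g\ge0$ be a cut of round $j+1$. If $g$ involves at most $L$ coordinates, it is nonnegative at $\pi$ and at $o$, and hence at $\pi_{j+1}$. Otherwise $g(o)\ge\rho L$, because $g$ is integral and nonnegative on the box around $o$. Then $g(\pi_j)+\theta g(o)>-1+1=0$.

The assertion follows with $\eta=1-(1+\theta)^{-k}\le k\theta$. □

**Lemma 3.8** *For every graph $G$ and every $k\ge1$, the polytope $P^k(G)$ contains all points at $\ell_\infty$-distance at most $1/(3000k)$ from $\omega$.*

*Proof* We use the affine coordinates $\chi_i=1-2x_i$ and $\chi_{ij}=1-2x_i-2x_j+4X_{ij}$. They vanish at $\omega$, and $\chi_{ij}=\chi_i\chi_j$ at binary points. Put $C_k=3+324k$. We show that $P^k(G)$ contains all points with $|\chi_I|\le1/C_k$ for all $I\in N\cup E$. This suffices, because $8C_k\le3000k$ for $k\geq 1$.

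For $k=0$, observe that $4[\ell\ell']=1\pm\chi_i\pm\chi_j\pm\chi_{ij}$.

Now let $g=\sigma+\sum_I\hat g_I\chi_I\ge0$ be a cut of round $k+1$, and write $\|g\|=\sum_I|\hat g_I|$. By induction, $\|g\|\le C_k(\sigma+1)$.

At a uniformly random binary point, $g$ is a nonnegative polynomial of degree at most two with mean $\sigma$. Bonami's lemma [21, Chapter 9] gives $\mathbb Eg^4\le81(\mathbb Eg^2)^2$, and Hölder's inequality gives $(\mathbb Eg^2)^3\le\sigma^2\,\mathbb Eg^4$. Thus $\sum_I\hat g_I^2\le\mathbb Eg^2\le81\sigma^2$. All $\hat g_I$ are multiples of $\frac14$, so $\|g\|\le324\sigma^2$.

If $324\sigma\le C_k$, the second bound gives $\|g\|\le C_k\sigma$. Otherwise the first bound gives $\|g\|\le(C_k+324)\sigma$. In both cases $g\ge0$ whenever all $|\chi_I|\le1/C_{k+1}$. □

*Proof of Theorem 3.1* Apply the construction to the systems of Lemma 3.4 with $K=27000k^2\gamma$. By (2) and Lemma 3.6, the minimum of $\Phi$ over $P^1(G_Q)$ is 0. Hence $z^j(G)-z^1(G_Q)$ is the minimum of $\Phi$ over $P^j(G)$.

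In case (Y), averaging the inequalities of Lemma 3.5 gives $\Phi/B\ge1$ on $P^2(G_Q)$. This is (a).

Put $L=\lfloor(t\delta-1)/2\rfloor\ge t\delta/3$. A cut with at most $L$ coordinates involves fewer than $t\delta$ variables and is valid for $\mathrm{BQP}(K_n)$. So it holds at $\bar\pi$. By Lemmas 3.7 and 3.8,

$$(1-\eta)\bar\pi+\eta\omega\in P^k(K_n)\quad\text{for some }\ 0\le\eta\le\frac{9000k^2}{t\delta}.\tag{6}$$

At this point $\Phi=3tM\eta\le27000k^2M/\delta$. In case (N) this is at most $B/\gamma$, which is (b). The last assertion of the theorem follows from (1). □

For separation, the number of rounds may grow with $n$.

**Theorem 3.9** *There is a constant $\kappa>0$ such that, with $k=\max\{2,\lfloor n^{\kappa/\log\log n}\rfloor\}$, it is $\mathcal{NP}$-hard to distinguish points of $P^k(K_n)$ from points of $P^1(K_n)$ that violate a $0$–$\frac12$-cut of the McCormick and triangle inequalities.*

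*Proof* Dinur et al. [10] show that the nearest codeword problem is $\mathcal{NP}$-hard to approximate within a factor $\Gamma=M_0^{\kappa_0/\log\log M_0}$, for some $\kappa_0>0$. This problem asks for the minimum weight in an affine subspace of $\mathbb F_2^{M_0}$. By Lemma 3.3, it is therefore $\mathcal{NP}$-hard to distinguish $\delta\le\delta_0$ from $\delta\ge\Gamma\delta_0$, for a given integer $\delta_0\ge1$.

Consider the point $(1-\eta_0)\bar\pi+\eta_0\omega\in P^1(K_n)$ with $\eta_0=1/(4t\delta_0)$. If $T$ is a contradiction with $|T|\le\delta_0$, then $\sum_{i\in T}\Phi_i=3t|T|\eta_0\le\frac34$ at this point. So the cut of Lemma 3.5 is violated.

If $\delta\ge\Gamma\delta_0$ and $36000k^2\le\Gamma$, the point lies in $P^k(K_n)$ by (6) and convexity. Since $n$ is polynomial in $M_0$, the condition on $k$ holds for a suitable $\kappa$ and all large instances. □

We turn to three related relaxations. The *metric polytope* is the standard relaxation of the maximum cut problem on a complete graph. It is given by $\zeta_{ij}\le\zeta_{ih}+\zeta_{hj}$ and $\zeta_{ij}+\zeta_{ih}+\zeta_{hj}\le2$ for all distinct $h,i,j$. The *edge relaxation* of the stable set problem in a graph $H$ is given by $\mathbf0\le\xi\le\mathbf1$ and $\xi_v+\xi_w\le1$ for all edges $vw$.

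**Theorem 3.10** *For every fixed $k\ge2$, the following problems are strongly $\mathcal{NP}$-hard:*

(a) *computing $z^k(G_Q)$ when $G_Q$ is planar and has maximum degree three,*

(b) *linear optimization over the $(k-1)$-th closure of the metric polytope,*

(c) *linear optimization over the $k$-th closure of the edge relaxation.*

*Proof* We use the instances from the proof of Theorem 3.1 with $\gamma=3$. In each part we give an objective whose minimum is at least $B/2$ in case (Y) and at most $B/3$ in case (N).

(a) Draw the incidence graph of bits and gates with straight lines in general position, and regard each edge as a wire that leaves its bit. Where wires carrying variables $a$ and $b$ cross, insert gates for $d=a\oplus b$, $a'=d\oplus b$ and $b'=d\oplus a$, and let the wires continue with $a'$ and $b'$. This is the usual planar crossover, cf. [20]. Each original gate now uses the variables that arrive on its wires.

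Within a gate, the incidence graph of clauses and variables is a hexagon with three pendant vertices. Hence the incidence graph of all clauses and variables is planar. Give each clause its own triangle of copies of its variables. Join the copies of each variable as the leaves of a tree of maximum degree three that respects the embedding, and regard its inner vertices as further copies. The resulting graph $\tilde G$ is planar and has maximum degree three.

Let $\tilde\Phi_i$ be the total penalty of the clauses of ring $i$ in $\tilde G$, and let $\tilde\Phi=\sum_i\tilde\Phi_i$. Let $\Psi$ be the sum of the penalties of the crossover gates and of the terms $x_v+x_w-2X_{vw}\geq 0$ for all tree edges $vw$. Our objective is $\tilde\Phi+B\Psi$.

In a crossover, the penalties of the first two gates add up to $a+a'$ modulo 2. Those of the first and third add up to $b+b'$. So if $v$ and $w$ stand for the same original variable, then $x_v+x_w$ is congruent to a sum of terms of $\Psi$. For every contradiction $T$, it follows that $\sum_{i\in T}\tilde\Phi_i$ plus some of the terms of $\Psi$ is congruent to 1. Thus $\sum_{i\in T}\tilde\Phi_i+\Psi\ge1$ on $P^2(\tilde G)$. In case (Y), averaging gives $\tilde\Phi+B\Psi\ge B$.

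For case (N), note that every vertex of $\tilde G$ has an intended value, which is a Boolean function of the original variables. The two ends of an edge together depend on at most two original variables. Expanding these functions and their products as multilinear polynomials defines an integral map. It sends $P^0(K_n)$ into $P^0(\tilde G)$, because $P^0(K_2)$ is the convex hull of its binary points. Composed with this map, $\Psi$ becomes 0 and $\tilde\Phi$ becomes $\Phi$. By Remark 2.2(a), the image of the point (6) lies in $P^k(\tilde G)$, and its value is at most $B/3$.

(b) The integral map $\zeta_{0i}=x_i$, $\zeta_{ij}=x_i+x_j-2X_{ij}$ is an affine bijection from $P^1(K_n)$ onto the metric polytope on $\{0\}\cup N$, cf. [7]. We take $\Phi$, written in terms of $\zeta$, as the objective. Case (N) follows from Remark 2.2(a).

Let $T$ be a contradiction and $\Phi_T=\sum_{i\in T}\Phi_i$. This function is integral in $\zeta$, because all $X_{ij}$ have even coefficients. By (2) and Lemma 3.5, the errors of its clauses sum to $2g+1$, where $g$ is integral in $x$, and $\Phi_T\ge|2g+1|$. So $\Phi_T+g$ and $\Phi_T-g-1$ are at least $-\frac12$ on the metric polytope, and both are nonnegative on its closure. Adding them gives $\Phi_T\ge\frac12$. In case (Y), averaging gives $\Phi\ge B/2$.

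(c) Let the vertices of $H$ be all literals. Two of them are adjacent if they are complementary or lie in a common clause. For a clause $C$, put

$$\psi_C=\Big(1-\sum_{\ell\in C}\xi_\ell\Big)+\sum_{\ell\in C\text{ negated}}(1-\xi_\ell-\xi_{1-\ell}).$$

Our objective is $\sum_C\psi_C$. Each $\psi_C$ is nonnegative on the first closure. It is congruent to $e_C$ when $x_v$ is identified with $\xi_{x_v}$. As in Lemma 3.5, case (Y) therefore gives $\sum_C\psi_C\ge B$ on the second closure.

The point $\bar\xi_\ell=\ell(\bar x)$ lies in the edge relaxation and has objective value 0. Let $S$ be a set of at most $L$ literals, and let $J$ consist of the gates $\alpha(v)$ of their variables. If two literals of $S$ lie in a common clause, one of them is an auxiliary variable, so the gate of this clause belongs to $J$. Under $\mu_J$, the true literals in $S$ thus always form a stable set. Hence $\bar\xi$ satisfies all cuts with at most $L$ coordinates.

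The graph $H$ is 5-colorable. The classes are the variables $p$, the variables $q$, the variables $u$, the bits, and the negated literals. So every closure contains the box $[0,\frac15]^{V(H)}$, at whose center each $\psi_C$ is at most 2. Lemma 3.7 with $\rho=\frac1{10}$ yields a point of the $k$-th closure with value at most $6tM\cdot10k/L\le180kM/\delta$. In case (N) this is at most $B/3$. □

## 4 Extended formulations and approximation

Theorem 3.1 does not exclude a tractable relaxation that is stronger than the closures. The next theorem addresses this possibility.

**Theorem 4.1**

(a) *For infinitely many $n$ there is a graph $G$ with $n$ vertices and $\mathcal O(n)$ edges such that every linear extended formulation of every polytope $R$ with $\mathrm{BQP}(G)\subseteq R\subseteq P^2(G)$ has $2^{\Omega(\sqrt n)}$ inequalities.*

(b) *Suppose that a number between $z^2(G_Q)$ and $z_{\rm BoxQP}$ can always be computed in polynomial time. Then, given a nonsingular $W\in\mathbb Z^{d\times d}$, a vector $\tau\in\mathbb Z^d$ and an integer $r\geq 1$, one can distinguish in polynomial time whether the Euclidean distance from $\tau$ to $W\mathbb Z^d$ is at most $r$ or greater than $7d^{5/2}r$.*

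No polynomial-time algorithm is known for the lattice problem in (b) with any polynomial factor, and its hardness is a standard assumption in cryptography. Both parts follow from one simulation.

**Lemma 4.2** *Let $Y=\{y\in[0,1]^d\mid Ay=b\}$ with integer data. One can construct in polynomial time a graph $G$, whose variables include $y$, and an integral function $\Phi$ that is nonnegative on $P^1(G)$ and involves every edge of $G$, such that*

(i) *every $0/1$ point of $Y$ extends to a binary zero of $\Phi$, and*

(ii) *every zero of $\Phi$ in $P^2(G)$ satisfies $y\in Y'$.*

*If $A$ is a $0/1$ matrix and $b=\mathbf1$, then the size of $G$ is linear in the number of rows, columns and non-zeros of $A$.*

*Proof* We treat each equation separately. Complement the variables with negative coefficients and expand the coefficients in binary. The equation becomes

$$\sum_h2^h\sum_{\ell\in U_h}\ell=\beta\tag{7}$$

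with sets $U_h$ of literals. If $\beta<0$, then $Y$ is empty and we take $\Phi=1$. Otherwise let $h_0\geq 0$ be minimal with $\beta<2^{h_0}$. Add to each $U_h$ with $h<h_0$ a new variable that is fixed to 0.

For $h=0,\dots,h_0-1$, repeat the following step until $U_h$ has one element. Take two literals of $U_h$ and build a gate on them and a new variable $s$. Replace the two literals by $s$, and put the auxiliary variable $u$ into $U_{h+1}$. The total size of the sets does not change, so polynomially many gates are built.

Finally, for $h<h_0$, fix the remaining literal of $U_h$ to the $h$-th binary digit of $\beta$. Fix all literals in the other sets to 0. Let $\Phi$ be the sum of all gate penalties, of the literals fixed to 0, and of the complements of the literals fixed to 1. No pair of variables occurs in two clauses, so $\Phi$ involves every edge of the union $G$ of the clause triangles.

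By (3), a step preserves the left-hand side of (7) whenever the errors of its gate vanish. This gives (i). Together with (2), it also shows that every zero of $\Phi$ in $P^1(G)$ has $y\in Y$. Now let $g\ge0$ be a cut for $Y$. For a large integer $\nu$, we have $g+\nu\Phi>-1$ at all vertices of $P^1(G)$. Hence $g+\nu\Phi\ge0$ on $P^2(G)$, which gives (ii). In the special case, $h_0=1$ for every row, and the size bound follows. □

*Proof of Theorem 4.1* (a) Let $Y$ be given by the degree equations for perfect matchings in $K_m$, with $m$ even. By Edmonds [11], $Y'$ is the perfect matching polytope. The graph of Lemma 4.2 has $\Theta(m^2)$ vertices and edges, and the face $\Phi=0$ of $R$ projects onto $Y'$. Rothvoss [24] shows that every linear extended formulation of $Y'$ has $2^{\Omega(m)}$ inequalities.

(b) Let $Z=\{w\in\mathbb R^d\mid\|Ww-\tau\|_\infty\le r\}$. Shift the coordinates of $w$ by an integer so that they are nonnegative on $Z$. Write them and the slacks of the $2d$ inequalities in binary, with sufficiently but polynomially many digits. This gives a polytope $Y$ as in Lemma 4.2 and an integral map from $Y$ into $Z$. Every integer point of $Z$ is the image of a $0/1$ point of $Y$.

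If the distance is at most $r$, then $Z$ contains an integer point. So $\Phi$ has a binary zero.

Suppose that the distance $\Delta$ exceeds $7d^{5/2}r$. By Håstad [16], there is a vector $v\ne0$ with $W^Tv\in\mathbb Z^d$ such that $v^T\tau$ has distance at least $\|v\|_2\Delta/(6d^2+1)$ from $\mathbb Z$. This is greater than $\|v\|_2\sqrt d\,r$, which bounds $|v^T(Ww-\tau)|$ on $Z$. So the integral function $v^TWw$ stays strictly between two consecutive integers on $Z$. Hence $Y'$ is empty and $\Phi>0$ on $P^2(G)$.

The assumed bound for the objective $\Phi-\Phi(0)$ equals $-\Phi(0)$ in the first case and is larger in the second. □

If a fixed relative error is acceptable, compact formulations exist again. For $0<\varepsilon<1$, call a convex set $R\supseteq\mathrm{BQP}(G)$ an *$\varepsilon$-relaxation* for $P^k(G)$ if $(1-\varepsilon)R+\varepsilon\omega\subseteq P^k(G)$. Related approximations for packing problems are given by Eisenbrand et al. [13].

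**Theorem 4.3**

(a) *For fixed $k\ge1$ and $\varepsilon$, one can compute in polynomial time an $\varepsilon$-relaxation for $P^k(G)$ that contains $P^k(G)$ and is given by $n^{\mathcal O(k^2/\varepsilon)}$ linear inequalities, up to a factor depending only on $k$ and $\varepsilon$.*

(b) *For every fixed and sufficiently small $\varepsilon$ and all large $n$, every linear or semidefinite extended formulation of an $\varepsilon$-relaxation for $P^2(K_n)$ has size $n^{\Omega(1/\varepsilon)}$.*

*Proof* (a) Let $L=\lceil3000k^2/\varepsilon\rceil$. Let $R$ consist of the points whose restriction to $G[S]$ lies in $P^k(G[S])$ for all $S\subseteq N$ with $|S|\le2L$. Only finitely many polytopes $P^k(G[S])$ occur, so $R$ has the stated size. By Remark 2.2(a), $R\supseteq P^k(G)$.

A cut of round $j\le k$ with at most $L$ coordinates involves only variables from such a set $S$. Extension by zeros sends $P^{j-1}(G[S])$ into $P^{j-1}(G)$, again by Remark 2.2(a). So the cut is also a cut of round $j$ for $G[S]$, and it holds on $R$. Lemmas 3.7 and 3.8 and convexity complete the proof.

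(b) We use two known results.

- For some $\kappa_1>0$ and all large $m$, there is an unsolvable system of at most $m$ equations over $\mathbb F_2$, each with three unknowns, with the following property [15, 25]. As a function on the cube, the number of violated equations minus $\frac12$ is not a sum of squares of polynomials of degree at most $\kappa_1m$.
- Let $h$ be a fixed nonnegative function on $\{0,1\}^{m'}$ that is not a sum of squares of polynomials of degree at most $D$. Then the matrix with entries $h(x_S)$, for $S\subseteq N$ with $|S|=m'$ and $x\in\{0,1\}^n$, has positive semidefinite rank $\Omega((n/\log n)^{D/2})$ [17].

Take $m=\lfloor1/(6\varepsilon)\rfloor$, build one gate for each equation, and let $\Phi$ be the total penalty. Wherever its variables are placed in $N$, Remark 2.2(b) gives $\Phi\ge1$ on $P^2(K_n)$. Since $\varepsilon\Phi(\omega)\le3m\varepsilon\le\frac12$, the function $h=\Phi-\frac12$ is nonnegative on every $\varepsilon$-relaxation $R$.

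The substitution (4) has degree two and turns $\Phi$ into the number of violated equations. So the second result applies to $h$ with $D=\lfloor\kappa_1m/2\rfloor$. The matrix in question records the slacks of valid inequalities for $R$ at points of $R$. By the factorization theorem for extended formulations, see [17], its positive semidefinite rank is at most one more than the size of any linear or semidefinite formulation of $R$. □

**Remark 4.4** The minimum $z_R$ of $f$ over the relaxation in Theorem 4.3(a) satisfies

$$z_R\le z^k(G)\le(1-\varepsilon)z_R+\varepsilon f(\omega).$$

For fixed $k$, this is a polynomial-time approximation scheme for $f(\omega)-z^k(G)$. That quantity is at most $n$ on the instances of Theorem 3.1. Hence, for $k\ge2$, no fully polynomial scheme exists unless $\mathcal P=\mathcal{NP}$.

**Remark 4.5** The recent preprint [22] gives an exponential lower bound for semidefinite formulations of the perfect matching polytope. Using it in place of [24] extends Theorem 4.1(a) to semidefinite formulations.

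## 5 Conclusion

We determined the complexity of optimizing over every fixed Chvátal–Gomory closure of the McCormick relaxation. The first closure is tractable by [2, 3, 8], and each later one is strongly $\mathcal{NP}$-hard, even for planar graphs of maximum degree three. The $0$–$\frac12$-cuts of the McCormick and triangle inequalities already cause this hardness. No compact linear relaxation implies all cuts of the second round, although every fixed closure can be approximated to any fixed accuracy.

Lemma 3.7 uses that a cut moves an integral inequality by less than one unit. Our proof therefore does not cover split cuts, and we leave open the complexity of the split closure of the $A$-odd cycle relaxation.

## References

1. Arora, S., Babai, L., Stern, J., Sweedyk, Z.: The hardness of approximate optima in lattices, codes, and systems of linear equations. J. Comput. Syst. Sci. **54**(2), 317–331 (1997)
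2. Bonami, P., Günlük, O., Linderoth, J.: Globally solving nonconvex quadratic programming problems with box constraints via integer programming methods. Math. Program. Comput. **10**(3), 333–382 (2018)
3. Boros, E., Crama, Y., Hammer, P.L.: Chvátal cuts and odd cycle inequalities in quadratic 0–1 optimization. SIAM J. Discrete Math. **5**(2), 163–177 (1992)
4. Caprara, A., Fischetti, M.: {0, 1/2}-Chvátal–Gomory cuts. Math. Program. **74**(3), 221–235 (1996)
5. Chvátal, V., Cook, W., Hartmann, M.: On cutting-plane proofs in combinatorial optimization. Linear Algebra Appl. **114/115**, 455–499 (1989)
6. Cornuéjols, G., Lee, D., Li, Y.: On the rational polytopes with Chvátal rank 1. Math. Program. **179**, 21–46 (2020)
7. De Simone, C.: The cut polytope and the Boolean quadric polytope. Discrete Math. **79**, 71–75 (1990)
8. de Vries, S., Perscheid, B.: Tight compact extended relaxations for nonconvex quadratic programming problems with box constraints. J. Glob. Optim. (2022)
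9. Dey, S.S., Jiang, N., Kazachkov, A., Lodi, A., Muñoz, G.: Chvátal–Gomory rounding of eigenvector inequalities for QCQPs. arXiv:2604.00932 (2026)
10. Dinur, I., Kindler, G., Raz, R., Safra, S.: Approximating CVP to within almost-polynomial factors is NP-hard. Combinatorica **23**(2), 205–243 (2003)
11. Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices. J. Res. Natl. Bur. Stand. **69B**, 125–130 (1965)
12. Eisenbrand, F.: On the membership problem for the elementary closure of a polyhedron. Combinatorica **19**(2), 297–300 (1999)
13. Eisenbrand, F., Fiorini, S., Rohwedder, L., Wei, J.: Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222 (2026)
14. Gerards, A.M.H., Schrijver, A.: Matrices with the Edmonds–Johnson property. Combinatorica **6**(4), 365–379 (1986)
15. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor. Comput. Sci. **259**, 613–622 (2001)
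16. Håstad, J.: Dual vectors and lower bounds for the nearest lattice point problem. Combinatorica **8**(1), 75–81 (1988)
17. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: Proc. STOC, pp. 567–576 (2015)
18. Letchford, A.N., Pokutta, S., Schulz, A.S.: On the membership problem for the {0, 1/2}-closure. Oper. Res. Lett. **39**(5), 301–304 (2011)
19. Letchford, A.N., Sørensen, M.M.: A new separation algorithm for the Boolean quadric and cut polytopes. Discrete Optim. **14**, 61–71 (2014)
20. McColl, W.F.: Planar crossovers. IEEE Trans. Comput. **30**(3), 223–225 (1981)
21. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press, Cambridge (2014)
22. OpenAI: Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math (2026)
23. Petrank, E.: The hardness of approximation: gap location. Comput. Complex. **4**, 133–157 (1994)
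24. Rothvoss, T.: The matching polytope has exponential extension complexity. J. ACM **64**(6), Article 41 (2017)
25. Schoenebeck, G.: Linear level Lasserre lower bounds for certain k-CSPs. In: Proc. FOCS, pp. 593–602 (2008)
26. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
27. Singh, M., Talwar, K.: Improving integrality gaps via Chvátal–Gomory rounding. In: Proc. APPROX–RANDOM, pp. 366–379 (2010)
28. Wei, L., Xu, T., Yu, K.: On the Chvátal–Gomory closure of integer quadratic programs. arXiv:2610.34053 (2026)
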